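\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\dF}{d_{\mathrm F}}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\dist}{dist}

\title{Telling images apart up to diffeomorphism:\\ a complete kernel in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
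\maketitle

\begin{abstract}
A dissimilarity that ignores diffeomorphisms should ignore nothing else. For the dissimilarity DID of Cantelobre, Ciliberto, Guedj and Rudi this converse was left open, and it fails on simple smooth images. We construct a positive definite kernel $K$ that has both properties on \emph{all} Lipschitz images, with any fixed number of channels, and that can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. If $\dF(f,g)=\inf_Q\|g-f\circ Q\|_\infty$ is the error of the best registration, then $\dF/2\le 1-K\le C\,\dF^{1/25}$. No genericity is asked of the images and no regularity of $Q$. The kernel is built from a random segmentation, computed from one image at a time. Its labelled planar map is unchanged by warping, is rarely changed by small perturbations, and determines the image up to a warp and a prescribed error.
\end{abstract}

\section{Introduction}

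Two pictures of a scene that has moved or bent differ, roughly, by a change of coordinates. A learning method that is blind to such changes need not meet each of them during training. This is safe only if it is blind to nothing else. One therefore wants a kernel on images that is invariant under diffeomorphisms, separates images that no diffeomorphism can match, is stable under noise, and is efficiently computable.

Complete and stable invariants are much studied for compact groups such as rotations \cite{cahill,shafieasl}. Scattering networks and convolutional kernels are stable under small deformations \cite{bruna,bietti}. For time series, the signature is invariant under reparametrization and complete up to tree-like equivalence \cite{hambly,kiraly}, and there are locality-sensitive hashes for curves \cite{driemel}. For images less is known. The surface signature determines piecewise linear surfaces up to translation and thin homotopy, a much coarser relation \cite{bischoff}. Attributed Reeb trees classify greyscale Morse functions up to changes of viewpoint and contrast \cite{art}. Cantelobre et al.\ \cite{did} introduced DID, a closed-form dissimilarity for general signals. They proved that it is small when $g=f\circ Q$, and asked whether it is small only then.

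The natural yardstick for this question is the error $\dF$ of the best registration. It is known as the Fr\'echet distance between surfaces, or the natural pseudo-distance \cite{donatini}. It is NP-hard to compute \cite{godau}. It was shown to be semicomputable in \cite{altbuchin} and computable in \cite{nayyeri,neumann}, by exhaustive searches. Polynomial-time algorithms have been published for special classes, such as simple polygons \cite{bbw} and folded polygons \cite{cook}.

\paragraph{Contributions.}
We show that all four requirements can be met at once. At each resolution $\delta$ we attach to an image a random finite \emph{code}. Images with the same valid code are within $\delta$ of each other after a warp. The probability that two images have different codes is at most $\dF$ times a polynomial in $1/\delta$ (Theorem~\ref{thm:code}). Collisions of codes define a kernel $K$ for which $1-K$ is H\"older equivalent to $\dF$ (Theorem~\ref{thm:kernel}), and $e^K$ is universal for invariant functions (Corollary~\ref{cor:universal}). Codes and kernel are computable from samples in polynomial time (Theorem~\ref{thm:compute}). To our knowledge this is the first complete and stable diffeomorphism invariant of images that is computable in polynomial time.

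The construction borrows several known tools: the Mapper graph \cite{mapper,dey}, Voronoi cells with random shifts \cite{mpx}, kernels defined by collisions \cite{charikar,rahimi}, the triodic Wu number \cite{ams}, and canonical forms of planar maps \cite{weinberg,hopcroft}. The new step is a proof that these tools single out a planar map that does not depend on the parametrization of the image.

The result is theoretical. Our exponents and constants are far from practical, and we report no experiments.

\paragraph{Outline.}
Section~\ref{sec:def} defines the dissimilarity. Section~\ref{sec:main} states its invariance and discriminatory power, and Section~\ref{sec:compute} explains how to compute it. The longer proofs are in the appendix.

\section{The dissimilarity}\label{sec:def}

Let $X=[0,1]^2$ and fix $p\ge1$. An \emph{image} is a continuous map $f:X\to[0,1]^p$. Colours are compared in the maximum norm $|\cdot|$, and $\LL$ is the set of $1$-Lipschitz images. Any Lipschitz image, and so any interpolated digital image, lies in $\LL$ after rescaling its values. We set
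\[
\dF(f,g)=\inf_Q\|g-f\circ Q\|_\infty ,
\]
where $Q$ ranges over the homeomorphisms of $X$. Requiring $Q$ to be a diffeomorphism of the open square gives the same value, since homeomorphisms of surfaces can be smoothed \cite{munkres}. The letters $C,c$, when they denote constants, depend only on $p$.

\subsection{Informal derivation of the dissimilarity}

Given a mask $\mu\in C_c^\infty((0,1)^2)$, a Sobolev space $\mathcal H$ on $X$ and a reproducing kernel Hilbert space $\mathcal F$ on colours, DID is
\[
D_\lambda(f,g)=\max_{\|h\|_{\mathcal H}\le1}\ \min_{q\in\mathcal H}\ \max_{\|v\|_{\mathcal F}\le1}
\Big|\int v(g)\,q-\int v(f)\,\mu h\Big|^2+\lambda\|q\|_{\mathcal H}^2 .
\]
The invariance theorem of \cite{did} bounds $D_\lambda(f,f\circ Q)$ by a constant times $\lambda$. The same bound can hold for very different images.

\begin{example}[DID cannot count]
Let $f$ be one smooth, radially decreasing bump of height $\alpha$ on a zero background, and let $g$ consist of two well separated copies of it. Near each point, $f$ is a translate of a piece of $g$. With a partition of unity $\chi_k$ and the corresponding translations $t_k$, the weight $q=\sum_k(\chi_k\mu h)(\cdot-t_k)$ makes the two integrals equal. Hence $D_\lambda(f,g)=O(\lambda)$, and likewise $D_\lambda(g,f)=O(\lambda)$. Yet $\dF(f,g)\ge\alpha/2$, because $\{f>\alpha/2\}$ is connected while every path between the peaks of $g$ meets $\{g=0\}$.
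\end{example}

Colour statistics miss the way the pieces of an image are put together. We record this arrangement in three steps.

\paragraph{Segmentations.}
Cut the image into connected regions of nearly constant colour. The resulting labelled planar map determines the image up to a warp and a small error, and planar maps are easy to compare. However, rounding the colours produces slivers along the region boundaries, and the slightest noise changes them. They must be removed without using coordinates.

\paragraph{An intrinsic graph.}
At a much finer colour scale, connected pieces of the image form a finite graph that does not depend on coordinates. With random thresholds, a small perturbation usually leaves this graph exactly unchanged. It is not planar, but it provides an intrinsic distance.

\paragraph{Voronoi cells with random shifts.}
We choose well separated seeds in the graph and grow them, with a random delay for each colour. Every grown cell is connected to a seed, so there are few cells. The delays ensure that cells which almost touch do touch along a wide passage. We prove that all segmentations that follow these cells have the same planar map.

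\subsection{Definition of the dissimilarity}\label{sec:definition}

Fix a resolution $\delta\in(0,1]$ and a failure probability $\beta\in(0,1/2]$. Put
\[
\kappa=203^{p+1},\qquad T=2^{\kappa+1}+4,\qquad \Delta=\frac{\delta}{13000},\qquad
W=\Big\lceil \frac{C_0}{\beta\delta^4}\Big\rceil,\qquad \tau=\frac{\Delta}{W},
\]
where $C_0\ge T$ depends only on $p$ and is chosen in Lemma~\ref{lem:regular}. Thus $W\ge T$ and $\tau\asymp\beta\delta^5$. Draw independently $r$ uniform in $[\tau,2\tau]$, $s$ uniform in $[3\tau,4\tau]$, and $w_a$ uniform in $[0,W]$ for each \emph{label} $a\in\Z^{p+1}$. The same draw is used for all images.

\paragraph{Removing the boundary.}
Let $S=\partial[0,1]^3$, a sphere, with its path metric. An image $f$ extends to $\hat f:S\to[0,1]^{p+1}$ as follows. It equals $(f(x),0)$ on the bottom face $X$, and $(0,1)$ on the top face. At the point $(x,\ell)$ of the sides, with $x\in\partial X$ and height $\ell$, it equals $((1-\ell)f(x),\ell)$. If $f\in\LL$, then $\hat f$ is $2$-Lipschitz. From now on $F:S\to[0,1]^{p+1}$ is any continuous map.

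\paragraph{The graph.}
A \emph{node} of colour $y\in\tau\Z^{p+1}$ is a connected component of $\{|F-y|<s\}$ that meets $\{|F-y|<r\}$. Nodes are open sets, and there are finitely many by uniform continuity. Two nodes are adjacent if they intersect. This defines a graph $G$, whose distance we write $\dist$. Rounding the colour of a point shows that
\begin{equation}\label{eq:lebesgue}
\text{every connected set on which $F$ oscillates by at most $2\tau$ lies in a node.}
\end{equation}
So the nodes cover $S$, and $G$ is connected.

\paragraph{Seeds and atoms.}
Go through the labels in lexicographic order. Let $M_a$ be the set of nodes with colour in $\Delta(a+[0,1)^{p+1})$ that are at distance more than $10W$ from every earlier $M_b$. Its members are the \emph{seeds} of label $a$. Labels without seeds are discarded. An \emph{atom} of label $a$ is a class of the equivalence relation on $M_a$ generated by $\dist\le W$. For an atom $A$ of label $a$ and a node $v$, set
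\begin{gather*}
u_A(v)=\dist(v,A)+w_a,\qquad u_a(v)=\dist(v,M_a)+w_a,\qquad u_*=\min_a u_a,\\
e_A=u_A-u_*,\qquad e_a=u_a-u_* .
\end{gather*}
The \emph{excess} $e_a$ vanishes on the Voronoi cell of the label $a$.

For distinct atoms $A,B$ with labels $a,b$, let $V(A,B)$ be the set of all nodes if $a=b$, and the set $\{\max(u_A,u_B)\le\min(u_a,u_b)+T\}$ if $a\ne b$. Define
\[
\theta(A,B)=\min_{v\in V(A,B)}\Big[\max\big(u_A(v),u_B(v)\big)-\min_{c\notin\{a,b\}}u_c(v)\Big],
\]
with $\min\emptyset=+\infty$. We call $F$ \emph{regular} if $|\theta(A,B)|>2T$ for all such pairs. Regularity depends only on the coloured graph $G$ and the delays $w_a$.

\paragraph{Segmentations.}
Take a triangulation of $S$, not necessarily piecewise linear, and label its vertices. For each connected set of equally labelled vertices that is maximal, form the union of their dual cells. These unions are the \emph{regions} of a \emph{segmentation}. Two segmentations have the same \emph{type} if a homeomorphism of $S$ carries regions to regions and preserves labels. A segmentation is \emph{$t$-admissible} for $F$ if
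\begin{enumerate}[(i)]
\item $e_a(v)\le t$ whenever a node $v$ meets a region of label $a$;
\item every region meets a node at distance at most $t$ from a seed.
\end{enumerate}

\begin{theorem}[Canonical segmentation]\label{thm:canonical}
Every continuous $F$ has a $(T-2)$-admissible segmentation. If $F$ is regular, all its $T$-admissible segmentations have the same type.
\end{theorem}

The proof is in Appendix~\ref{app:canonical}.

\begin{definition}[Code, kernel and dissimilarity]
Let $\code(F)$ be this type if $F$ is regular, and the symbol $\bot$ otherwise. For an image, $\code(f)=\code(\hat f)$. Write $\code_j$ for the code with $\delta=2^{-j}$ and $\beta=1/2$, and set
\[
K(f,g)=\sum_{j\ge1}2^{-j}\,\PP\big(\code_j(f)=\code_j(g)\big),\qquad \DD(f,g)=1-K(f,g).
\]
\end{definition}

\section{Invariance and discriminatory power}\label{sec:main}

\begin{theorem}\label{thm:code}
Let $f,g$ be images.
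\begin{enumerate}[(a)]
\item \emph{Invariance.} $\code(f\circ Q)=\code(f)$ for every homeomorphism $Q$ of $X$.
\item \emph{Completeness.} If $\code(f)=\code(g)\ne\bot$, then $\dF(f,g)\le\delta$.
\item \emph{Success.} If $f\in\LL$, then $\PP(\code(f)=\bot)\le\beta$. A code other than $\bot$ has at most $C\delta^{-2}$ regions.
\item \emph{Stability.} If $f\in\LL$, then $\PP(\code(f)\ne\code(g))\le C\beta^{-5}\delta^{-25}\,\dF(f,g)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:code}. Parts (a) and (b) hold for every draw. In part (d), the image $g$ need only be continuous. Our main result follows.

\begin{theorem}[A complete invariant kernel]\label{thm:kernel}
The kernel $K$ is positive definite, $\DD$ is a pseudo-metric, and $K(f\circ Q,g)=K(f,g)$ for every homeomorphism $Q$. For every $f\in\LL$ and every image $g$,
\[
\tfrac12\,\dF(f,g)\ \le\ \DD(f,g)\ \le\ C\,\dF(f,g)^{1/25}.
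\]
\end{theorem}

\begin{proof}
The indicator that two codes agree is a positive definite kernel, and the indicator that they differ is a pseudo-metric. Both properties survive averaging. Invariance is Theorem~\ref{thm:code}(a).

Let $d=\dF(f,g)\le1$. If $2^{-j}<d$, then by (b) the codes can agree only when both are $\bot$. By (c) this has probability at most $1/2$. Hence $\DD\ge\frac12\sum_{2^{-j}<d}2^{-j}\ge d/2$. By (d), $\DD\le\sum_j2^{-j}\min(1,C2^{25j}d)$. Splitting this sum at $2^{-j}\approx d^{1/25}$ gives the upper bound.
\end{proof}

\begin{corollary}[Universality]\label{cor:universal}
The reproducing kernel Hilbert space of $e^{K}$ is uniformly dense in the space of functions on $\LL$ that are continuous for $\dF$.
\end{corollary}

\begin{proof}
The quotient of $\LL$ by $\dF=0$ is compact, by the Arzel\`a--Ascoli theorem. On it, the functions $K(\cdot,g)$ are continuous and separate points, by Theorem~\ref{thm:kernel}. The space of $e^K=\sum_nK^n/n!$ contains all polynomials in these functions. Apply the Stone--Weierstrass theorem, as in \cite{christmann}.
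\end{proof}

\subsection{Discussion on the exponent and the hypotheses}

We do not expect $1/25$ to be the best exponent. It cannot be raised to $1$, whatever the computational budget.

\begin{proposition}
There is no map $\Phi$ from $\LL$ to a Hilbert space with $c\,\dF(f,g)\le\|\Phi(f)-\Phi(g)\|^2\le C\,\dF(f,g)$ for all $f,g$.
\end{proposition}

\begin{proof}
Let $f_h$ consist, in its first channel, of $n$ cones on fixed disjoint discs, with heights $h_k\in[4k\eta,(4k+1)\eta]$. For small $\eta$ these images lie in $\LL$. Clearly $\dF(f_h,f_{h'})\le|h-h'|$.

Conversely, suppose $\|f_{h'}-f_h\circ Q\|_\infty\le\epsilon\le\eta$. Then $Q$ sends distinct peaks of $f_{h'}$ into distinct cones of $f_h$, since otherwise two peaks would be joined by a path on which $f_{h'}\ge2\eta$. Considering the peaks $k,\dots,n$ gives $h_k\ge h_k'-\epsilon$. By symmetry, $\dF(f_h,f_{h'})=|h-h'|$.

So $(\LL,\dF)$ contains a scaled copy of every finite metric space. On a bounded-degree expander with $n$ vertices, the mean of $\|\Phi(x)-\Phi(x')\|^2$ over all pairs is at most a constant times its mean over edges, while the mean distance grows like $\log n$ \cite{llr}. This is a contradiction for large $n$.
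\end{proof}

The Lipschitz hypothesis is used only to count nodes and atoms and to bound the sampling error. We do not know whether the polynomial bounds extend to all H\"older images. The dimension of the domain is essential to the proof of Theorem~\ref{thm:canonical}, and we make no claim for volumes.

\section{Computing the dissimilarity}\label{sec:compute}

We count arithmetic operations, comparisons and draws of uniform random numbers, for fixed $p$.

\begin{theorem}\label{thm:compute}
Suppose that $f\in\LL$ is given on a square grid of mesh $\eta\le c\tau$, with errors at most $\eta$. In time polynomial in $1/\eta$ one can compute a string that encodes $\code(f)$, with probability at least $1-C\eta\tau^{-5}$. Distinct codes have distinct strings, and each code has only one.

Consequently, given $\varepsilon,\gamma\in(0,1)$, one can compute from each image of $\LL$ separately, in time polynomial in $1/\varepsilon$ and $\log(1/\gamma)$, a list of strings with the following property. For any $f,g\in\LL$, a weighted count of the agreements between their lists is within $\varepsilon$ of $K(f,g)$ with probability at least $1-\gamma$.
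\end{theorem}

In particular, one can distinguish $\dF(f,g)\le c\,\delta^{25}$ from $\dF(f,g)>\delta$ in randomized time polynomial in $1/\delta$. No search over warps is involved.

\paragraph{Algorithm and computational complexity.}
Let $\tilde F$ be the piecewise linear interpolant of the sampled values of $\hat f$, clipped to $[0,1]^{p+1}$, on a grid triangulation of $S$. Then $\|\tilde F-\hat f\|_\infty\le C\eta$, and $\tilde F$ oscillates by at most $\tau$ on each triangle. We compute $\code(\tilde F)$ in three stages.
\begin{enumerate}
\item A set $\{|\tilde F-y|<s\}$ meets each triangle in a convex polygon. So the nodes, their intersections and paths inside them are found in polynomial time.
\item Shortest paths in $G$ give the seeds, the atoms and the numbers $\theta(A,B)$. If $\tilde F$ is not regular, output $\bot$.
\item Otherwise, label the vertices by the procedure of Appendix~\ref{app:existence}, which takes a constant number of rounds of graph searches. Output the canonical string of Lemma~\ref{lem:string}.
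\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
By Lemma~\ref{lem:stable}, $\code(\tilde F)=\code(\hat f)$ with the stated probability. For the kernel, truncate the series at $J=\lceil\log_2(3/\varepsilon)\rceil$ and take $\eta=c\,\varepsilon^{25}$. Truncation changes $K$ by at most $\varepsilon/3$. Interpolation changes it by at most $C\eta\sum_{j\le J}2^{24j}\le\varepsilon/3$. By Hoeffding's inequality, an average over $C\varepsilon^{-2}\log(2/\gamma)$ independent draws, shared by all images, adds at most $\varepsilon/3$ with probability $1-\gamma$.
\end{proof}

\appendix
\section*{Appendix}

\section{Background}

We use the Jordan--Schoenflies theorem and two standard facts \cite{farb}.
\begin{itemize}
\item A homeomorphism between the boundaries of two oriented spheres with holes, which preserves the boundary orientations, extends to the interiors.
\item An orientation-preserving homeomorphism of the sphere that fixes three points is isotopic to the identity relative to these points.
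\end{itemize}
The regions of a segmentation are compact connected surfaces, hence spheres with holes. At most three of them meet at a point, which is then called a \emph{triple point}. Two regions that meet have different labels and share an arc or a circle.

\subsection{From the sphere to the square}

\begin{lemma}\label{lem:collar}
If $\|\hat g-\hat f\circ H\|_\infty\le\epsilon$ for a homeomorphism $H$ of $S$ and some $0<\epsilon<1/10$, then $\dF(f,g)\le62\epsilon$.
\end{lemma}

\begin{proof}
For $0<t<1$, let $S_t$ be the disc of points of height at most $t$. Extend $f$ to $f^\circ$ on $S_t$ by $f^\circ(x,\ell)=f(x)$, and $g$ likewise. The projection $S_t\to X$ is a uniform limit of homeomorphisms. So it suffices to find a homeomorphism $H'$ of $S_{5\epsilon}$ with $|g^\circ-f^\circ\circ H'|\le62\epsilon$.

The map $H$ changes heights by at most $\epsilon$. Therefore
\begin{equation}\label{eq:twelve}
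|f^\circ-g^\circ\circ H^{-1}|\le\epsilon+5\epsilon+6\epsilon=12\epsilon\qquad\text{on }S_{5\epsilon}.
\end{equation}
Moreover, the Jordan curve $J=H(\partial S_{3\epsilon})$ and $\partial S_{5\epsilon}$ bound an annulus $E$, and both $E$ and $H^{-1}E$ lie in the sides of the cube.

Divide $\partial X$ into at least three arcs, on each of which $f$ oscillates by at most $\epsilon$. Above each division point, draw the vertical segment from height $5\epsilon$ down to its first point on $J$. These segments cut $E$ into discs $E_k$. The boundary of $E_k$ consists of an arc $J_k\subset J$ and an arc $L_k$, made of two segments and a piece of $\partial S_{5\epsilon}$. On $L_k$ the function $f^\circ$ oscillates by at most $\epsilon$. By \eqref{eq:twelve}, $g^\circ$ oscillates by at most $25\epsilon$ on $H^{-1}L_k$.

The horizontal arc $H^{-1}J_k$ is homotopic to $H^{-1}L_k$ within the sides, with fixed endpoints. Lifting to the universal cover shows that its projection to $\partial X$ is contained in that of $H^{-1}L_k$. So $g^\circ$ oscillates by at most $25\epsilon$ on $H^{-1}J_k$. It follows that $f^\circ$ oscillates by at most $49\epsilon$ on $J_k$, and by at most $50\epsilon$ on $\partial E_k$. The last bound holds on all of $E_k$, since every point of $E_k$ shares a vertical line with a point of $\partial E_k$.

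Let $H'=H$ on $S_{3\epsilon}$. Extend it so that the rectangle above $H^{-1}J_k$ goes onto $E_k$, consistently along the vertical sides. Since $g^\circ$ is constant on vertical lines, \eqref{eq:twelve} gives an error of at most $12\epsilon+50\epsilon$.
\end{proof}

\section{Rigidity of segmentations}

Orient $S$, and let $(P_i)_{i\in I}$ be the regions of a segmentation. Its \emph{adjacency graph} $\Gamma$ joins two indices when their regions meet. Going along an oriented boundary circle of $P_i$, list the indices of the regions on the other side. This gives a cyclic \emph{word} of $i$. Consecutive letters are distinct and adjacent in $\Gamma$, and they correspond to a triple point. A circle without triple points gives a word with one letter.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $(P_i)_{i\in I}$ and $(P'_i)_{i\in I}$ have the same adjacency graph $\Gamma$. Let $z_i$ be interior to both $P_i$ and $P'_i$. Suppose that for every edge $ij$ there is a path $\gamma_{ij}$ from $z_i$ to $z_j$ that meets no $P_k$ or $P'_k$ with $k\ne i,j$. Then some homeomorphism of $S$ maps $P_i$ onto $P'_i$ for all $i$.
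\end{lemma}

\begin{proof}
\emph{Step 1. What the graph determines.}
The boundary circles of $P_i$ bound disjoint discs outside $P_i$, and every other region lies in one of these discs. So each neighbour of $i$ occurs in exactly one word of $i$. Two neighbours occur in the same word if and only if they are connected in $\Gamma-i$.

Fix a word of $i$ and a letter $j$ in it. Deleting the occurrences of $j$ cuts the word into \emph{gaps}. We claim that two occurrences of other letters $k,l$ lie in the same gap if and only if $k$ and $l$ are connected in $\Gamma-\{i,j\}$. Within a gap, consecutive letters are adjacent, which proves one direction. If the gaps differ, choose two occurrences of $j$ that separate them. Join these by an arc through $P_i$ and an arc through $P_j$. The resulting Jordan curve separates $P_k$ from $P_l$ and meets no region other than $P_i,P_j$. This proves the claim. In particular, each letter lies in a single gap of $j$, so no word contains a pattern $j\ldots k\ldots j\ldots k$.

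Thus the words of the two segmentations correspond in pairs, with the same letters and the same partitions into gaps.

\emph{Step 2. Three letters.}
Restrict a word of $i$ to three of its letters $j,k,l$, merging consecutive repeats. If $k$ and $l$ lie in different gaps of $j$, the result is $jkjl$, and similarly for the other two letters. Otherwise it is $jkl$ or $jlk$. We show that in this case both segmentations give the same order.

Identify $S$ with the Riemann sphere so that $z_j,z_k,z_l$ are $1,e^{2\pi\mathrm i/3},e^{4\pi\mathrm i/3}$. Consider paths $\gamma_j,\gamma_k,\gamma_l$ from a common point to these three points, each avoiding the other two. Their Wu number is the variation of $\arg\frac{z-z_k}{z-z_l}$ along $\gamma_j$, plus the two terms obtained by cyclic permutation. It is invariant under homotopies of such triples. This holds even if the common point moves, because the three fractions have product $1$.

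For the straight tripod centred at $0$, each term is $\pi/3$ and the number is $\pi$. For its mirror image centred at $\infty$, the number is $-\pi$. Any embedded tripod with these leaves is carried to one of the two by an orientation-preserving homeomorphism fixing the leaves, hence by an isotopy. So the Wu number of an embedded tripod determines the cyclic order of its legs.

Draw an embedded tripod from $z_i$, whose leg to $z_j$ crosses once from $P_i$ into $P_j$, and similarly for $k$ and $l$. Its cyclic order is that of the word. Its leg to $z_j$ forms, with $\gamma_{ij}$, a loop that avoids all regions other than $P_i,P_j$. By Step 1, $z_k$ and $z_l$ are connected within those other regions. So $\arg\frac{z-z_k}{z-z_l}$ has zero variation along the loop. The same holds for the other legs. The tripod therefore has the Wu number of $(\gamma_{ij},\gamma_{ik},\gamma_{il})$. This is equally true in the second segmentation, so the two orders agree.

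\emph{Step 3. The words are equal.}
For two letters $j,k$, exactly one stretch of the word starts with $j$, ends with $k$, and has neither letter in between. Whether a letter $l$ lies in this stretch can be read from the restriction to $j,k,l$. So corresponding words have the same consecutive pairs $jk$, and each such pair occurs once.

The restrictions to three letters also give the cyclic order of the gaps of $k$. The letter after the pair $jk$ is then determined: it is the unique $l$ in the gap following that of $j$ for which $kl$ is consecutive. Hence corresponding words are equal.

\emph{Step 4. The words determine the regions.}
A triple point is determined by the cyclic order of its three regions, since each consecutive pair occurs once. A boundary arc is determined by its two regions and either endpoint. A circle without triple points is determined by its two regions. Equal words therefore give a homeomorphism between the unions of the boundaries. It maps the oriented boundary of $P_i$ onto that of $P'_i$, so it extends over each region.
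\end{proof}

The next lemma is the classical canonical form of planar maps \cite{weinberg,hopcroft}.

\begin{lemma}\label{lem:string}
From a labelled triangulation one can compute, in polynomial time, a string that depends only on the type of the segmentation and determines it.
\end{lemma}

\begin{proof}
The regions and the connected components of the union of their boundaries form a tree under incidence. Fix an orientation and root this tree at a region. Once a starting arc of a component is chosen, a traversal numbers its arcs and regions without further choices.

Encode a region by its label and the sorted strings of its children. Encode a component by its numbered words, followed by the strings of its children in that numbering. Among the starting arcs on the boundary of its parent, use the one that gives the lexicographically least result. Finally, minimize over the root and the orientation. Each subtree is written once, so the time is polynomial. The string gives the labels and the words, which determine the type by Step 4 above.
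\end{proof}

\section{Proof of Theorem~\ref{thm:canonical}}\label{app:canonical}

\subsection{Preliminary results}

Along an edge of $G$, the functions $u_A,u_a,u_*$ change by at most $1$, and the excesses by at most $2$. We use three further facts.

\begin{enumerate}[(P1)]
\item \emph{If $\dist(v,M_a)\le2W$, then $e_a(v)=0$ and $e_c(v)>5W$ for all $c\ne a$.} Indeed $u_a(v)\le3W$, while $u_c(v)>8W$ because seeds of different labels are more than $10W$ apart.

\item \emph{If $e_a(v)\le W$, then $|F-\Delta a|\le101\Delta$ on $v$.} Every node is within $10W$ of a seed, so $u_*\le11W$ and $\dist(v,M_a)\le12W$. Colours of adjacent nodes differ by less than $8\tau$. The bound is therefore $96\Delta+\Delta+4\tau\le101\Delta$.

\item \emph{Along a shortest path from a node to an atom $A$, every difference $u_B-u_A$ or $u_c-u_A$ is nondecreasing, and $e_A$ is nonincreasing.} This holds because $u_A$ drops by exactly $1$ at each step.
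\end{enumerate}

\subsection{Existence}\label{app:existence}

Take a triangulation such that $F$ oscillates by at most $\tau$ on each triangle. By \eqref{eq:lebesgue}, the star of each vertex $x$ lies in a node $v(x)$. Any node that meets this star is equal or adjacent to $v(x)$. Write $e_a(x)=e_a(v(x))$. Call $x$ a \emph{seed vertex} of label $a$ if $\dist(v(x),M_a)\le1$.

A walk $x_0,\dots,x_m$ along edges of the triangulation is \emph{$t$-descending} if it ends at a seed vertex and
\[
e_c(x_i)\le e_c(x_j)+t\qquad\text{for all labels $c$ and all } i\le j .
\]
If the final label is $a$, then $e_a\le t$ on the whole walk, by (P1). A tail of a $t$-descending walk is $t$-descending. An initial segment of one, continued by another, is $2t$-descending.

\paragraph{Step 1. Every vertex starts a $4$-descending walk.}
Choose an atom $A$ with $e_A(v(x))=0$, and a shortest path $v_0=v(x),v_1,\dots,v_n$ to $A$. By (P3), $e_A$ stays zero and every $e_c$ is nondecreasing along it. Draw a polygonal path from $x$ that runs successively through these open connected sets. The dual cells it visits give a walk, whose $j$th vertex has its node within distance $1$ of $v_{i(j)}$. Here $i(j)$ is nondecreasing and ends at $n$. This walk is $4$-descending.

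\paragraph{Step 2. Labelling the vertices.}
Sort the labels into $\kappa$ classes according to their residues modulo $203$. By (P2), two different labels of one class cannot have excess at most $W$ at equal or adjacent vertices.

We treat the classes in order, with $t_j=2^{j+1}\le W$. Before round $j$, let $R$ be the set of unlabelled vertices. We maintain, for each $x\in R$, a $t_j$-descending walk from $x$ within $R$ whose final label is in a class $\ge j$. Step 1 provides these walks for $j=1$.

Let $R'$ be the union of the walks that end in classes $>j$. Each $x\in R\setminus R'$ has $e_a(x)\le t_j$ for a label $a$ of class $j$. This label is constant on each connected component of $R\setminus R'$. If such a component contains a seed vertex, give the whole component the label $a$ and remove it from $R$.

Now let $x$ lie in a component without a seed vertex. Its walk must leave the component, and can do so only by entering $R'$. From that point, continue along the tail of one of the walks that form $R'$. For $x\in R'$, use such a tail directly. The new walks are $2t_j$-descending, stay among the unlabelled vertices, and end in classes $>j$.

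In the last round $R'$ is empty, so every vertex gets a label. Each region contains a seed vertex, and a vertex of label $a$ has $e_a\le2^{\kappa+1}$. A node that meets its dual cell has $e_a\le2^{\kappa+1}+2=T-2$. The segmentation is therefore $(T-2)$-admissible. \qed

\subsection{Uniqueness}

Let $F$ be regular. In this subsection, admissible means $T$-admissible. Call a node \emph{$a$-pure} if $e_c>T$ there for all $c\ne a$. Such a node meets only regions of label $a$, and these regions are closed and pairwise disjoint. So a connected chain of $a$-pure nodes lies in one region and meets no other.

By (P1), all nodes within $2W$ of an atom $A$ are pure. They lie in a single region $P(A)$ of any admissible segmentation $P$. By condition (ii), every region of $P$ has this form.

\paragraph{Step 1. The regions do not depend on $P$.}
Say that two atoms $A,B$ of the same label $a$ are \emph{linked} if $e_A(v)\le2T$ and $e_B(v)\le2T$ at some node $v$. Let $\approx$ be the equivalence relation this generates.

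If $A\ne B$ are linked, then $\theta(A,B)\le2T$. By regularity, $\theta(A,B)<-2T$. So at some node we have $u_c>\max(u_A,u_B)+2T$ for all $c\ne a$. By (P3), shortest paths from that node to $A$ and to $B$ consist of $a$-pure nodes. Hence equivalent atoms are joined by a chain of pure nodes that does not depend on $P$. In particular, $A\approx B$ implies $P(A)=P(B)$.

Conversely, let $R$ be a region of label $a$. Consider all pairs $(v,A)$ such that $v$ meets $R$, the atom $A$ has label $a$, and $e_A(v)\le T$. By condition (i), every node that meets $R$ occurs in a pair. If the nodes of two pairs are equal or adjacent, their atoms are linked, since $T+2\le2T$. As $R$ is connected, the nodes that meet it form a connected subgraph. So all atoms occurring in these pairs are equivalent. They include every $A$ with $P(A)=R$, because $e_A=0$ on $A$.

Thus the regions of every admissible segmentation are indexed by the set $I$ of classes of $\approx$. We have also shown that
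\begin{equation}\label{eq:which}
\text{if $v$ meets a region $R$ with the label of $A$, and $e_A(v)\le T$, then $R=P(A)$.}
\end{equation}
For each $i\in I$, fix a point $z_i$ in a node of an atom of class $i$.

\paragraph{Step 2. Every contact is robust.}
Let $P,P'$ be admissible, possibly equal. Suppose that $P_i$ and $P_j$ meet, and let their labels be $a\ne b$. Some node $v$ meets both. By condition (i) and \eqref{eq:which}, there are atoms $A\in i$ and $B\in j$ with $e_A(v),e_B(v)\le T$. Then $v\in V(A,B)$ and $\theta(A,B)\le T$.

By regularity, there is $v^*\in V(A,B)$ at which $u_c>\max(u_A,u_B)+2T$ for all $c\ne a,b$. At this node $u_*=\min(u_a,u_b)$, so $e_A(v^*),e_B(v^*)\le T$.

Let $v'$ lie on a shortest path from $v^*$ to $A$. By (P3), $e_A(v')\le T$ and $e_c(v')>2T$ for $c\ne a,b$. So $v'$ meets only regions of $P'$ with label $a$ or $b$.
\begin{itemize}
\item A region of label $a$ that it meets is $P'_i$, by \eqref{eq:which}.
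\item A region of label $b$ that it meets is $P'(B')$ for an atom $B'$ with $e_{B'}(v')\le T$. By (P3),
\[
u_{B'}(v^*)-u_A(v^*)\le u_{B'}(v')-u_A(v')\le T .
\]
Hence $e_{B'}(v^*)\le2T$. So $B'$ is linked to $B$, and the region is $P'_j$.
\end{itemize}
The same argument applies to a shortest path from $v^*$ to $B$.

Extend these two paths by the pure chains of Step 1. Their union is a connected open set that contains $z_i$ and $z_j$. In every admissible $P'$, it meets only $P'_i$ and $P'_j$. These two closed regions must therefore meet.

\paragraph{Step 3. Conclusion.}
By Step 2, any two admissible segmentations have the same adjacency graph, and they have the common paths required by Lemma~\ref{lem:rigid}. Corresponding regions have the same label. So the two segmentations have the same type. \qed

\section{Proof of Theorem~\ref{thm:code}}\label{app:code}

We need two probabilistic lemmas.

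\begin{lemma}\label{lem:regular}
Let $F$ be $2$-Lipschitz. Then it has at most $C\delta^{-2}$ atoms. If $C_0$ is large enough, it is regular with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:lebesgue}, a path of length at most $\tau$ in $S$ lies in a node. So nodes containing two points at distance at most $(W-1)\tau$ are within graph distance $W$. Distinct atoms are more than $W$ apart. Choosing a point in each atom therefore gives a $\Delta/2$-separated subset of $S$, and the number $n$ of atoms is at most $C\delta^{-2}$.

Condition on $r$ and $s$, which determine the graph and the atoms. Let $A,B$ have labels $a,b$. Adding the same number to $w_a$ and $w_b$ leaves $V(A,B)$ unchanged and adds that number to $\theta(A,B)$. Fix all the other delays.

If $a=b$, the event $|\theta|\le2T$ confines $w_a$ to an interval of length $4T$. If $a\ne b$, it does so for each value of $w_a-w_b\in[-W,W]$. In both cases its probability is at most $8T/W$. A union bound gives $4Tn^2/W$, which is at most $\beta$ for large $C_0$.
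\end{proof}

\begin{lemma}\label{lem:stable}
Let $F$ be $2$-Lipschitz and $F'$ continuous, with $\|F-F'\|_\infty\le\epsilon$. Then
\[
\PP\big(\code(F)\ne\code(F')\big)\le C\epsilon\tau^{-5}.
\]
\end{lemma}

\begin{proof}
We may assume that $\epsilon\le\tau/10$.

\emph{Step 1. Avoiding the critical thresholds.}
Take a $\tau/10$-net of $S$ with at most $C\tau^{-2}$ points. An \emph{anchor} is a pair $\alpha=(y,z)$, where $z$ is a net point, $y\in\tau\Z^{p+1}$ and $|F(z)-y|<2.5\tau$. There are at most $C\tau^{-2}$ anchors. A point with $|F-y|<2.1\tau$ is joined to an anchor of colour $y$ within $\{|F-y|<2.3\tau\}$.

For $\sigma\ge2.5\tau$, let $U_\sigma(\alpha)$ be the component of $\{|F-y|<\sigma\}$ containing $z$. For two anchors, the property $U_\sigma(\alpha)\cap U_\sigma(\alpha')\ne\emptyset$ is monotone in $\sigma$, so it switches at most once. With probability at least $1-C\epsilon\tau^{-5}$, no switching value lies in $[s-\epsilon,s+\epsilon]$.

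Given $s$, let $m(\alpha)$ be the infimum of $|F-y|$ on $U_{s+\epsilon}(\alpha)$. With probability at least $1-C\epsilon\tau^{-3}$, we have $|r-m(\alpha)|>\epsilon$ for all anchors. Assume that both events hold.

\emph{Step 2. The graph does not change.}
Let $U'(\alpha)$ be the component of $\{|F'-y|<s\}$ containing $z$. Then
\[
U_{s-\epsilon}(\alpha)\subset U'(\alpha)\subset U_{s+\epsilon}(\alpha).
\]
So whether $U'(\alpha)$ meets $U'(\alpha')$ does not depend on $F'$. For anchors of the same colour, meeting means being equal. Every node of $F'$ is some $U'(\alpha)$, since it contains a point with $|F-y|<2.1\tau$.

We claim that $U'(\alpha)$ is a node if and only if $m(\alpha)<r$. If it is a node, then $m(\alpha)<r+\epsilon$, and hence $m(\alpha)<r$. Conversely, if $m(\alpha)<r$, some $x\in U_{s+\epsilon}(\alpha)$ has $|F(x)-y|<r-\epsilon$. This point lies in $U_{s-\epsilon}(\alpha')$ for an anchor $\alpha'$ of colour $y$. The components of $\alpha$ and $\alpha'$ coincide at level $s+\epsilon$, hence at level $s-\epsilon$. So $x\in U'(\alpha)$ and $|F'(x)-y|<r$. This proves the claim.

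All of this also applies to $F$ in place of $F'$. We obtain a colour-preserving isomorphism $v\mapsto v'$ between the graphs of $F$ and $F'$. Moreover, if a node $v_1$ of $F$ meets a node $v_2'$ of $F'$, then the corresponding sets $U_{s+\epsilon}$ meet. So $v_1$ and $v_2$ are equal or adjacent.

\emph{Step 3. The code does not change.}
The isomorphism preserves seeds, atoms and excesses. Hence $F$ and $F'$ are both regular, or both have code $\bot$. By the last observation of Step 2, a $(T-2)$-admissible segmentation for $F'$ is $T$-admissible for $F$. Theorem~\ref{thm:canonical} shows that the codes agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
(a) A homeomorphism $Q$ of $X$ extends to a homeomorphism $\hat Q$ of $S$ that preserves heights, with $\widehat{f\circ Q}=\hat f\circ\hat Q$. The map $\hat Q^{-1}$ carries nodes and admissible segmentations of $\hat f$ to those of $\hat f\circ\hat Q$.

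(b) By (P2), on a region of label $a$ of an admissible segmentation, the colour is within $101\Delta$ of $\Delta a$. Equal types therefore give a homeomorphism $H$ of $S$ with $\|\hat g-\hat f\circ H\|_\infty\le202\Delta$. By Lemma~\ref{lem:collar}, $\dF(f,g)\le62\cdot202\,\Delta\le\delta$.

(c) This follows from Lemma~\ref{lem:regular}, since every region contains an atom.

(d) For $\epsilon>\dF(f,g)$, choose $Q$ with $\|f-g\circ Q\|_\infty\le\epsilon$. The extensions to $S$ are also within $\epsilon$ of each other. Apply (a) and Lemma~\ref{lem:stable}, use $\tau\asymp\beta\delta^5$, and let $\epsilon$ decrease to $\dF(f,g)$.
\end{proof}

\end{document}
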